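\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{asm}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\err}{\widetilde{\theta}}
\newcommand{\lmin}{\lambda_{\min}}
\allowdisplaybreaks

\begin{document}
\title{Sharp Convergence Rates of a Distributed Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the diffusion-type distributed least squares (LS) algorithm with arbitrary adapted regressors and martingale difference noise having a conditional moment of order $\beta>2$. Xie, Zhang and Guo bounded its squared error by $O(\log r_t/\lambda_t)$, where $r_t$ is the total regressor energy and $\lambda_t$ is the smallest eigenvalue of the network information matrix. Under the same assumptions, we replace $\log r_t$ by $\log(r_t/\lambda_t)+g(\log r_t)$, for any nondecreasing $g$ with $\int^\infty g^{-\beta/2}<\infty$, and we show that this integral test is necessary. Under a mild growth condition, the second term becomes $\log\log r_t$. In the information norm of each sensor, the leading constants are explicit, do not depend on the network, and are optimal on every network. The graphs may be directed, time-varying and data-dependent. We also determine the constant in the logarithm law for the accumulated regret.
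\end{abstract}

\section{Introduction}

In distributed estimation, sensors that each observe part of a system exchange messages in order to identify a common parameter. Many LS algorithms have been designed for this task \cite{Xiao,Cattivelli,Mateos}. For fixed sensing matrices and i.i.d.\ noise, a distributed estimator can be as efficient as a centralized one \cite{Kar}. Signals generated by feedback need a different theory.

For a single sensor, Lai and Wei \cite{LaiWei} proved the almost sure bound $O(\log r_t/\lambda_t)$ on the squared LS error for arbitrary adapted regressors. Xie, Zhang and Guo \cite{XZG} obtained the same bound, and an $O(\log r_t)$ regret, for a diffusion LS on a fixed undirected graph. Later work treats continuous time \cite{Zhu}, binary observations \cite{GuoZhang}, and growing dimensions, also on balanced time-varying digraphs \cite{Gan1,Gan2}. These extensions retain the factor $\log r_t$. Even for bounded, persistently exciting regressors, this factor gives only the rate $\log t/t$.

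Finer bounds are known for a single martingale. In the scalar case, fractional powers of the logarithm, and an iterated logarithm under a growth condition, go back to Wei \cite{Wei85}. For vector processes under exponential supermartingale conditions, Whitehouse, Wu and Ramdas \cite{WWR} obtained a logarithm of the condition number plus an iterated logarithm. The closest result is that of Janz \cite[Corollary 4.4]{Janz}. For a martingale $M_t$ with bounded increments and predictable covariance $Q_t$, it states that
\[
\limsup_{t\to\infty}\frac{M_t^\top Q_t^{-1}M_t}{\Gamma(Q_t)+2\log\log\lmin(Q_t)}\le1
\]
on the event where $\lmin(Q_t)\to\infty$ and $\Gamma(Q_t)=o(\lmin(Q_t))$. Here $\Gamma(Q)=\log\det(Q/\lmin(Q))$.

Two obstacles separate these results from the setting of \cite{XZG}. First, the noise has only $\beta$ moments and the regressors are unrestricted. We show that an iterated logarithm bound is then false. Second, the noise sum held by a sensor is not a martingale, because each round of communication reweights all past data. This paper overcomes both obstacles, with the following results.
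\begin{itemize}
\item We improve the rate of \cite{XZG} without additional assumptions, and identify the possible remainders by an exact integral test. For one sensor this also sharpens \cite{LaiWei}.
\item Under a growth condition on the regressors, the iterated logarithm bound holds at every sensor, with only $\beta$ moments and no excitation. Its constants are attained on every network.
\item The accumulated regret obeys the centralized logarithm law, whose constant is smaller by a factor $n^2$ than the one given by the analysis in \cite{XZG} for $n$ sensors.
\end{itemize}

Section II describes the model and the algorithm. Section III states the results, Section IV proves them, and Section V concludes.

\section{Problem Formulation}

\subsection{Basic Notations}

We write $\|\cdot\|$ for the Euclidean or operator norm, and $|Q|$ for the determinant of a square matrix. Inequalities between symmetric matrices refer to the semidefinite order. For $Q>0$ in $\mathbb R^{m\times m}$, put $\|x\|_Q^2=x^\top Qx$ and
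\[
\Gamma(Q)=\log|Q|-m\log\lmin(Q).
\]
If $Q$ has condition number $\kappa$, then $\log\kappa\le\Gamma(Q)\le(m-1)\log\kappa$. Constants in almost sure $O(\cdot)$ statements may depend on the sample path.

\subsection{Graph Theory}

There are $n$ sensors. Communication at time $k$ is described by a nonnegative, possibly random matrix $\A_k=\{a_{ij}(k)\}$, where $a_{ij}(k)>0$ only if sensor $i$ receives from sensor $j$. Each column of $\A_k$ sums to one, and no row is zero. For $t>k$ put
\[
\A_{t,k}=\A_{t-1}\cdots\A_k,\qquad u_{t,i}=\frac1n\sum_{j=1}^n[\A_{t,0}]_{ij}.
\]
The numbers $u_{t,i}$ are the push-sum weights of \cite{Kempe}. They equal $1/n$ when all $\A_k$ are doubly stochastic.

\subsection{Observation Model}

Sensor $i$ observes a regressor $\varphi_{k,i}\in\mathbb R^m$ and an output
\[
y_{k+1,i}=\varphi_{k,i}^\top\theta+w_{k+1,i},\qquad k\ge0,
\]
where $\theta$ is unknown. We collect the data in $X_k=[\varphi_{k,1},\dots,\varphi_{k,n}]\in\mathbb R^{m\times n}$ and $W_k=(w_{k,1},\dots,w_{k,n})^\top$.

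\subsection{Distributed LS Algorithm}

Starting from deterministic $\theta_{0,i}$ and $P_{0,i}>0$, each sensor repeats two steps.

\emph{Adapt:}
\begin{align*}
\bar P_{k+1,i}^{-1}&=P_{k,i}^{-1}+\varphi_{k,i}\varphi_{k,i}^\top,\\
\bar\theta_{k+1,i}&=\theta_{k,i}+\bar P_{k+1,i}\varphi_{k,i}(y_{k+1,i}-\varphi_{k,i}^\top\theta_{k,i}).
\end{align*}

\emph{Combine:}
\begin{align*}
P_{k+1,i}^{-1}&=\sum_j a_{ij}(k)\bar P_{k+1,j}^{-1},\\
\theta_{k+1,i}&=P_{k+1,i}\sum_j a_{ij}(k)\bar P_{k+1,j}^{-1}\bar\theta_{k+1,j}.
\end{align*}
For a fixed symmetric matrix $\A_k=\A$, this is Algorithm 1 of \cite{XZG}.

\section{The Main Results}

\subsection{Some Preliminaries}

Let $\{\F_k\}$ be a filtration.

\begin{asm}\label{a1}
$\{W_k,\F_k\}$ is a martingale difference sequence, and $\sup_k\E[\|W_{k+1}\|^\beta|\F_k]<\infty$ a.s.\ for some constant $\beta>2$.
\end{asm}

\begin{asm}\label{a2}
$X_k$ is $\F_k$-measurable for every $k$.
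\end{asm}

\begin{asm}\label{a3}
There are constants $D\ge1$ and $a\in(0,1)$ such that all entries of $\A_{k+D,k}$ are at least $a$, for every $k$.
\end{asm}

\begin{rem}
The first two assumptions are those of \cite{XZG}. The third is the form in which connectivity is used there: it holds for a fixed connected graph with self-loops, with $D$ the diameter. It also holds for time-varying digraphs with self-loops, if the positive weights are bounded below and the union of the graphs over every window of some fixed length is strongly connected.

The matrices $\A_k$ may depend on the data in any way. For this, the column sums matter. Take $n=2$, $m=1$, $\varphi_{k,i}=1$ and independent random signs as noise. If both rows of $\A_k$ give weights $3/4$ and $1/4$ to the sensors with the larger and smaller output, the estimates converge to $\theta+1/4$.
\end{rem}

\subsection{Theoretical Results}

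Let $\err_{t,i}=\theta_{t,i}-\theta$, and define
\begin{gather*}
G_t=\sum_jP_{0,j}^{-1}+\sum_{k<t}X_kX_k^\top,\qquad H_{t,i}=P_{t,i}^{-1}/u_{t,i},\\
r_t=3+\Tr G_t,\qquad \lambda_t=\lmin(G_{t-D+1}),\\
\Sigma_k=\E[W_{k+1}W_{k+1}^\top|\F_k],\qquad \sigma^2=\sup_k\|\Sigma_k\|.
\end{gather*}
In this notation, Theorem 3.3 of \cite{XZG} reads $\|\err_{t,i}\|^2=O(\log r_t/\lambda_t)$. Call a nondecreasing function $g:[0,\infty)\to(0,\infty)$ \emph{admissible} if
\begin{equation}\label{test}
\int_0^\infty g(z)^{-\beta/2}\,dz<\infty .
\end{equation}
The main theorem needs neither excitation nor a growth condition.

\begin{thm}\label{t1}
Under Assumptions \ref{a1}--\ref{a3}, for every admissible $g$, every $\varepsilon>0$ and every sensor $i$, almost surely
\begin{equation}\label{main}
\|\err_{t,i}\|_{H_{t,i}}^2\le(\sigma^2+\varepsilon)\Gamma(H_{t,i})+g(\log r_t)+O(1).
\end{equation}
Consequently,
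\begin{equation}\label{rate}
\|\err_{t,i}\|^2=O\Big(\frac{\log(r_t/\lambda_t)+g(\log r_t)}{\lambda_t}\Big)\quad\text{a.s.}
\end{equation}
\end{thm}

\begin{rem}
The function $g(z)=(1+z)^\gamma$ is admissible for $2/\beta<\gamma<1$. Hence (\ref{rate}) always implies the rate of \cite{XZG}, and it is of strictly smaller order whenever $r_t\to\infty$ and $\log\lambda_t\sim\log r_t$. When the orders agree, (\ref{main}) supplies the leading constant. Since $\Gamma$ is scale invariant, sensor $i$ can compute $\Gamma(H_{t,i})=\Gamma(P_{t,i}^{-1})$ by itself.
\end{rem}

The remainder is much smaller if no single regressor carries too much of the total energy.

\begin{thm}\label{t2}
Suppose, in addition, that for some constant $\alpha\in(0,1)$,
\begin{equation}\label{growth}
\|X_k\|^2=O(r_{k+1}^{1-\alpha})\quad\text{a.s.}
\end{equation}
Then for every $\varepsilon>0$ and every sensor $i$, almost surely
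\[
\|\err_{t,i}\|_{H_{t,i}}^2\le(\sigma^2+\varepsilon)\big[\Gamma(H_{t,i})+2\log\log r_t\big]+O(1).
\]
\end{thm}

For example, bounded regressors with $\liminf\lambda_t/t>0$ give $\|\err_{t,i}\|^2=O(\log\log t/t)$ under arbitrary feedback.

Both theorems are sharp, even for the smaller quantity
\[
\mathcal E_{t,i}=\lmin(H_{t,i})\|\err_{t,i}\|^2\le\|\err_{t,i}\|_{H_{t,i}}^2 .
\]

\begin{thm}\label{t3}
Fix $\beta>2$, the initial values, a sensor $i$, and any deterministic network satisfying Assumption \ref{a3}. Each of the following occurs almost surely in some model that satisfies Assumptions \ref{a1} and \ref{a2} and has $r_t\to\infty$.
\begin{enumerate}
\item Given a positive nondecreasing $g$ for which (\ref{test}) fails, $\Gamma(H_{t,i})=O(1)$ and
\[
\limsup_t\ \mathcal E_{t,i}/(1+g(\log r_t))=\infty .
\]
\item $\sigma^2=1$, the regressors are bounded, $\Gamma(H_{t,i})=O(1)$, and
\[
\limsup_t\ \mathcal E_{t,i}/(2\log\log r_t)=1 .
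\]
\item Let $m\ge2$, and let $f$ be positive and concave on $(0,\infty)$, with $f(z)/\log z\to\infty$ and $f(z)\le z/2$ for large $z$. Then $\sigma^2=1$, (\ref{growth}) holds, and along a deterministic sequence of times,
\[
\mathcal E_{t,i}\sim\Gamma(H_{t,i})\sim f(\log r_t).
\]
\end{enumerate}
\end{thm}

For balanced weights, the improvement in order needs no connectivity. The next result strengthens Theorem 3.1(2) of \cite{XZG} and allows arbitrarily long interruptions of communication.

\begin{thm}\label{t4}
Let Assumptions \ref{a1} and \ref{a2} hold, and let each $\A_k$ be doubly stochastic and $\F_{k+1}$-measurable. For every admissible $g$ and every $i$, almost surely
\[
\err_{t,i}^\top P_{t,i}^{-1}\err_{t,i}=O\Big(\log\frac{r_t}{\lmin(P_{t,i}^{-1})}+g(\log r_t)\Big).
\]
\end{thm}

Finally, consider the accumulated regret of the adaptive predictors,
\[
\mathcal R_t=\sum_{k<t}\sum_i(\varphi_{k,i}^\top\err_{k,i})^2 .
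\]

\begin{thm}\label{t5}
Let Assumptions \ref{a1}--\ref{a3} hold. Suppose that $r_t\to\infty$ and $\chi_k:=\Tr(X_k^\top G_k^{-1}X_k)\to0$ a.s. Then
\[
\mathcal R_t\le\sigma^2\log|G_t|+o(\log r_t)\quad\text{a.s.}
\]
If $\Sigma_k=\sigma^2I_n$ for all $k$, then also
\[
\mathcal R_t\ge m\sigma^2\log\lmin(G_t)-o(\log r_t)\quad\text{a.s.},
\]
so that $\mathcal R_t/\log r_t\to m\sigma^2$ whenever $\log\lmin(G_t)\sim\log r_t$.
\end{thm}

\begin{rem}
Single-sensor logarithm laws are due to Wei \cite{Wei87} and Guo \cite{Guo95}. The possibility of finding the distributed constant is mentioned in \cite[Remark 3.2]{XZG}. When $\Sigma_k=\sigma^2I_n$, Lemma 4.4 of that paper gives the leading term $n^2\sigma^2\log|G_t|$.

Bounded regressors always satisfy $\chi_k\to0$. Indeed, $G_k^{-1}$ decreases to a limit $P_\infty$, and $\sum_k\Tr(X_k^\top P_\infty X_k)\le\sup_t\Tr(P_\infty G_t)\le m$.
\end{rem}

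\section{Proofs of the main results}

Put $p=\beta/2$ and $q=\min\{p,2\}$. In proving upper bounds, we may assume that
\begin{equation}\label{loc}
\|\Sigma_k\|\le s^2,\qquad \E[\|W_{k+1}\|^\beta|\F_k]\le M
\end{equation}
for constants $s,M>0$, and prove them with $s$ in place of $\sigma$. To see this, multiply $W_{k+1}$ by the $\F_k$-measurable indicator of (\ref{loc}), keeping the processes $X_k$ and $\A_k$ unchanged. Nothing changes on the event that (\ref{loc}) holds for all $k$. Then let $s$ and $M$ range over the positive rationals.

The letter $C$ denotes deterministic constants that do not depend on time or on the index $\ell$ below. We use Ville's inequality: a nonnegative supermartingale starting at $1$ ever reaches $x$ with probability at most $1/x$.

\subsection{Proof of Theorem \ref{t1}}

We first bound the centralized Lyapunov function at all regularization levels simultaneously. A pathwise comparison then transfers the bound to each sensor. Regularization at a small multiple of the least eigenvalue is also used in \cite{Janz}. The first lemma is a standard inequality of Fuk--Nagaev type \cite{FN}, proved here in the form we need.

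\begin{lem}\label{l1}
Let $z_k$ be $\F_{k+1}$-measurable with $\E[z_k|\F_k]=0$. Let $1<q'\le2$ and $u,b,v>0$. The probability that, for some $t$,
\[
\sum_{k<t}z_k\ge u,\quad\max_{k<t}z_k\le b,\quad\sum_{k<t}\E[|z_k|^{q'}|\F_k]\le v
\]
is at most $\big(\mathrm ev/(ub^{q'-1})\big)^{u/b}$.
\end{lem}

\begin{IEEEproof}
For $\nu>0$ and $y\le b$,
\[
\mathrm e^{\nu y}\le1+\nu y+\mathrm e^{\nu b}|y/b|^{q'}.
\]
For $|y|\le b$ this follows from the monotonicity of $(\mathrm e^x-1-x)/x^2$. For $y<-b$ it follows from $\mathrm e^{\nu y}-1-\nu y\le\nu|y|$. Since $\E[\min\{z_k,b\}|\F_k]\le0$, the process
\[
\exp\sum_{k<t}\Big(\nu\min\{z_k,b\}-\mathrm e^{\nu b}b^{-q'}\E[|z_k|^{q'}|\F_k]\Big)
\]
is a supermartingale. The probability is thus at most $\exp(-\nu u+\mathrm e^{\nu b}b^{-q'}v)$. Choose $\mathrm e^{\nu b}=ub^{q'-1}/v$ if this number exceeds one. Otherwise the claim is trivial.
\end{IEEEproof}

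We recall the usual LS identities. For $Q>0$, put $Q_+=Q+XX^\top$, $L=X^\top Q_+^{-1}X$ and $e=X^\top Q^{-1}S$. The matrix inversion formula gives $B:=I-L=(I+X^\top Q^{-1}X)^{-1}$ and
\begin{align}
\|S+XW\|_{Q_+^{-1}}^2={}&\|S\|_{Q^{-1}}^2-e^\top Be\nonumber\\
&+2e^\top BW+W^\top LW,\label{id1}\\
e^\top Be\le{}&\|L\|\,\|S\|_{Q^{-1}}^2,\label{id2}\\
\Tr L\le{}&-\log|B|=\log|Q_+|-\log|Q|.\label{id3}
\end{align}
For (\ref{id2}), note that $Q^{-1/2}XBX^\top Q^{-1/2}$ and $L$ have the same nonzero eigenvalues.

Call an adapted sequence $(V_k,e_k,L_k)$ an \emph{LS sequence} if $V_0$ is deterministic, $V_k\ge0$, $0\le L_k\le I_n$, and
\begin{gather*}
E_k\le\|L_k\|V_k,\\
V_{k+1}\le V_k-E_k+\xi_k+W_{k+1}^\top L_kW_{k+1},
\end{gather*}
where $E_k=e_k^\top(I-L_k)e_k$ and $\xi_k=2e_k^\top(I-L_k)W_{k+1}$. Put
\[
\Lambda_t=\sum_{k<t}\Tr L_k,\qquad \zeta_k=W_{k+1}^\top L_kW_{k+1}-\Tr(L_k\Sigma_k).
\]
Summing gives
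\begin{equation}\label{sum}
V_t+\sum_{k<t}E_k\le V_0+s^2\Lambda_t+\sum_{k<t}(\xi_k+\zeta_k).
\end{equation}
Both $\xi_k$ and $\zeta_k$ have conditional mean zero, and
\begin{gather}
\xi_k^2\le4V_k\|L_k\|\|W_{k+1}\|^2,\quad \zeta_k\le\|L_k\|\|W_{k+1}\|^2,\label{jumps}\\
\E[\xi_k^2|\F_k]\le4s^2E_k,\quad \E[|\zeta_k|^q|\F_k]\le C\|L_k\|^q.\label{moms}
\end{gather}

\begin{lem}\label{l2}
Let $h_k\in[0,1]$ be adapted, with $\sum_{k<t}h_k\le C_0\log r_t$ for all $t$ and a constant $C_0$. Let $(V_k^\ell,e_k^\ell,L_k^\ell)$, $\ell=0,1,\dots$, be LS sequences with $\sup_\ell V_0^\ell<\infty$ and $\|L_k^\ell\|\le h_k$. For admissible $g$ and $\varepsilon>0$, there is an a.s.\ finite $K$ such that
\begin{gather}
\max_{k<t}h_k\|W_{k+1}\|^2\le g(\log r_t)+K,\label{big}\\
V_\tau^\ell\le(s^2+\varepsilon)\Lambda_\tau^\ell+g(\log r_t)+K\label{family}
\end{gather}
for all $t$, all $\tau\le t$ and all $\ell\le C_0\log r_t$.
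\end{lem}

\begin{IEEEproof}
Let $\bar h_k=(h_0+\dots+h_k)/C_0$. By Markov's inequality and $h_k^p\le h_k$,
\begin{align*}
&\sum_k\mathbb P\big(h_k\|W_{k+1}\|^2>g(\bar h_k)\,\big|\,\F_k\big)\\
&\qquad\le M\sum_kh_kg(\bar h_k)^{-p}\le MC_0\int_0^\infty g^{-p}<\infty .
\end{align*}
The conditional Borel--Cantelli lemma gives (\ref{big}).

Fix $\delta\in(0,1/2)$ with $s^2/(1-2\delta)\le s^2+\varepsilon$, and let $\eta\in(0,1)$ be chosen below. For $x\ge1$, let $\Omega_{x,\ell}$ be the event that, for some $\tau$,
\begin{gather*}
V_\tau^\ell>x,\qquad V_0^\ell+s^2\Lambda_\tau^\ell\le(1-2\delta)x,\\
\max_{k<\tau}\|L_k^\ell\|\|W_{k+1}\|^2\le\eta x .
\end{gather*}
We bound its probability, omitting the superscript $\ell$. On this event, let $T$ be the first time at which the left side of (\ref{sum}) exceeds $x$. Then $1\le T\le\tau$, and $V_k\le x$ for $k<T$. Since $E_{T-1}\le V_{T-1}$, we also have $\sum_{k<T}E_k\le x$.

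By (\ref{sum}), one of $\sum_{k<T}\xi_k$ and $\sum_{k<T}\zeta_k$ is at least $\delta x$. By (\ref{jumps}), all their terms are at most $2\sqrt\eta\,x$. The conditional moments in (\ref{moms}), summed over $k<T$, are at most $Cx$. Lemma \ref{l1}, with $q'=2$ and $q'=q$, therefore gives
\[
\mathbb P(\Omega_{x,\ell})\le C_{\delta,\eta}\,x^{-(q-1)\delta/(2\sqrt\eta)} .
\]
Choose $\eta$ so that $(q-1)\delta/(2\sqrt\eta)\ge p+3$. These probabilities are then summable over all integers $x\ge1$ and $0\le\ell\le x^{p+1}$. Almost surely, none of these events occurs once $x$ is large.

Given $t,\tau,\ell$ as in the statement, take
\[
x=\Big\lceil\frac{V_0^\ell+s^2\Lambda_\tau^\ell}{1-2\delta}+g(\log r_t)+K'\Big\rceil .
\]
Monotonicity gives $z\le g(z)^p\int_0^\infty g^{-p}$, so $\ell\le Cx^p$. For a large enough random $K'$, independent of $t,\tau,\ell$, it follows that $\ell\le x^{p+1}$ and that $\Omega_{x,\ell}$ does not occur. The second condition in its definition holds at $\tau$ by the choice of $x$. The third holds after increasing $K'$, by (\ref{big}) for the admissible function $\eta g$. Hence $V_\tau^\ell\le x$, which gives (\ref{family}).
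\end{IEEEproof}

We now turn to the network. The algorithm gives
\begin{equation}\label{info}
\begin{aligned}
P_{k+1,i}^{-1}&=\sum_ja_{ij}(k)\big(P_{k,j}^{-1}+\varphi_{k,j}\varphi_{k,j}^\top\big),\\
P_{k+1,i}^{-1}\err_{k+1,i}&=\sum_ja_{ij}(k)\big(P_{k,j}^{-1}\err_{k,j}+\varphi_{k,j}w_{k+1,j}\big).
\end{aligned}
\end{equation}
Fix $i$ and $t\ge D$, and write $H=H_{t,i}$ and $\omega_{k,j}=[\A_{t,k}]_{ij}/u_{t,i}$. Iteration yields
\begin{equation}\label{rep}
\begin{aligned}
H&=\sum_j\omega_{0,j}P_{0,j}^{-1}+\sum_{k<t,\,j}\omega_{k,j}\varphi_{k,j}\varphi_{k,j}^\top,\\
H\err_{t,i}&=\sum_j\omega_{0,j}P_{0,j}^{-1}\err_{0,j}+\sum_{k<t,\,j}\omega_{k,j}\varphi_{k,j}w_{k+1,j}.
\end{aligned}
\end{equation}

\begin{lem}\label{l3}
There is a constant $\rho\in(0,1)$ such that $|\omega_{k,j}-1|\le C\rho^{t-k}$. Moreover, $0\le\omega_{k,j}\le1/a$ and
\begin{equation}\label{sand}
aG_{t-D+1}\le H\le G_t/a .
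\end{equation}
\end{lem}

\begin{IEEEproof}
Let $\mathcal I_k$ be the smallest interval containing the entries of row $i$ of $\A_{t,k}$. Right multiplication by a column stochastic matrix replaces these entries by convex combinations of them. Hence $\mathcal I_{k-1}\subseteq\mathcal I_k$. By Assumption \ref{a3}, every $D$ steps multiply the length of the interval by at most $1-a$. Also $u_{t,i}\in\mathcal I_0\subseteq\mathcal I_{t-D}\subseteq[a,1]$. This proves the bounds on $\omega_{k,j}$, and shows that $\omega_{k,j}\ge a$ for $k\le t-D$. Now (\ref{sand}) follows from (\ref{rep}).
\end{IEEEproof}

The centralized LS error is $z_t=G_t^{-1}S_t$, where
\[
S_t=\sum_jP_{0,j}^{-1}\err_{0,j}+\sum_{k<t}X_kW_{k+1}.
\]
Fix $\delta\in(0,1)$. By Lemma \ref{l3}, there is a constant $d\ge D$ such that $\omega_{k,j}\ge1/(1+\delta)$ whenever $t-k\ge d$. With $G_k=G_0$ for $k<0$, define
\begin{gather*}
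\mu_\ell=2^\ell\delta a\lmin(G_0),\qquad V_k^\ell=S_k^\top(G_k+\mu_\ell I)^{-1}S_k,\\
h_k=\min\{1,\Tr(X_k^\top G_{k-d}^{-1}X_k)\}.
\end{gather*}
By (\ref{id1}) and (\ref{id2}), the $V^\ell$ form LS sequences. They satisfy $V_0^\ell\le C$ and $\|L_k^\ell\|\le\min\{h_k,\|X_k\|^2/\mu_\ell\}$. Since $\min\{1,x\}\le2\log(1+x)$ and $1+\Tr Y\le|I+Y|$ for $Y\ge0$,
\[
\sum_{k<t}h_k\le2\sum_{k<t}\log\frac{|G_{k+1}|}{|G_{k-d}|}\le2(d+1)\log\frac{|G_t|}{|G_0|}.
\]
This is at most $C\log r_t$, so Lemma \ref{l2} applies. The following comparison holds on every sample path.

\begin{lem}\label{l4}
For $t>d$, let $\ell$ be the largest integer with $\mu_\ell\le\delta\lmin(H)$. Then $0\le\ell\le C\log r_t$, $\Lambda_{t-d}^\ell\le\Gamma(H)+C$, and
\begin{align*}
\|\err_{t,i}\|_H^2\le{}&(1+\delta)(1+2\delta)V_{t-d}^\ell+C\\
&+C\max_{k<t}\Big[\min\Big\{h_k,\frac{\|X_k\|^2}{\mu_\ell}\Big\}\|W_{k+1}\|^2\Big].
\end{align*}
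\end{lem}

\begin{IEEEproof}
The bounds on $\ell$ follow from (\ref{sand}). Put $\tau=t-d$. The choices of $d$ and $\ell$ give
\[
G_\tau\le(1+\delta)H,\qquad G_\tau+\mu_\ell I\le(1+2\delta)H .
\]
Therefore $\|S_\tau\|_{H^{-1}}^2\le(1+2\delta)V_\tau^\ell$. By (\ref{id3}) and $\mu_\ell>\delta\lmin(H)/2$,
\[
\Lambda_\tau^\ell\le\log|3H/\mu_\ell|\le\Gamma(H)+m\log(6/\delta).
\]
Next, (\ref{rep}) gives
\begin{align*}
H\err_{t,i}-S_\tau={}&\sum_j(\omega_{0,j}-1)P_{0,j}^{-1}\err_{0,j}\\
&+\sum_{k<\tau,\,j}(\omega_{k,j}-1)\varphi_{k,j}w_{k+1,j}\\
&+\sum_{\tau\le k<t,\,j}\omega_{k,j}\varphi_{k,j}w_{k+1,j}.
\end{align*}
The first sum has bounded $H^{-1}$-norm. For every $k<t$ we have $G_{k-d}\le2H$, and so
\[
\|\varphi_{k,j}\|_{H^{-1}}^2\le\min\big\{2\Tr(X_k^\top G_{k-d}^{-1}X_k),\ \|X_k\|^2/\mu_\ell\big\}.
\]
In the second sum we also have $\|\varphi_{k,j}\|_{H^{-1}}^2\le2$, and $\sum_{k,j}|\omega_{k,j}-1|\le C$. The third sum has $nd$ terms. For these, $H\ge\omega_{k,j}\varphi_{k,j}\varphi_{k,j}^\top$ gives $\|\omega_{k,j}\varphi_{k,j}\|_{H^{-1}}^2\le\omega_{k,j}\le1/a$.

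By the triangle inequality, $\|H\err_{t,i}-S_\tau\|_{H^{-1}}^2$ is bounded by the last two terms in the statement. Finally, use $\|\err_{t,i}\|_H=\|H\err_{t,i}\|_{H^{-1}}$ and $(x+y)^2\le(1+\delta)x^2+(1+1/\delta)y^2$.
\end{IEEEproof}

\textbf{\emph{Proof of Theorem \ref{t1}:}}
Insert (\ref{big}) and (\ref{family}) into Lemma \ref{l4}, using $\delta$ in place of $\varepsilon$ and a small constant multiple of $g$ in place of $g$. We obtain
\[
\|\err_{t,i}\|_H^2\le(1+\delta)(1+2\delta)(s^2+\delta)\Gamma(H)+g(\log r_t)+O(1).
\]
For small $\delta$ this is (\ref{main}). By (\ref{sand}), $\lmin(H)\ge a\lambda_t$ and $\Gamma(H)\le(m-1)\log(r_t/(a^2\lambda_t))$, which gives (\ref{rate}).

\subsection{Proof of Theorem \ref{t2}}

We need a finer estimate for LS sequences with small increments.

\begin{lem}\label{l5}
Consider LS sequences with $\sup_\ell V_0^\ell<\infty$, and let $\delta>0$. Almost surely, for all large $\ell$, every $\tau$ such that
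\begin{equation}\label{small}
\Lambda_\tau^\ell\le\ell,\qquad\max_{k<\tau}\|L_k^\ell\|(1+\|W_{k+1}\|^2)\le\ell^{-3/(q-1)}
\end{equation}
satisfies $V_\tau^\ell\le V_0^\ell+s^2\Lambda_\tau^\ell+2s^2(1+\delta)^2\log\ell+1$.
\end{lem}

\begin{IEEEproof}
Suppose the assertion fails for a given $\ell$, and let $\tau$ be the first time of failure. Earlier times also satisfy (\ref{small}), so $V_k^\ell\le C\ell$ for $k<\tau$. By (\ref{sum}), either
\[
\sum_{k<\tau}\zeta_k\ge1\quad\text{or}\quad\sum_{k<\tau}(\xi_k-E_k)\ge2s^2(1+\delta)^2\log\ell .
\]
By (\ref{jumps}), (\ref{moms}) and (\ref{small}), we have $\zeta_k\le1$ for $k<\tau$, and $\sum_{k<\tau}\E[|\zeta_k|^q|\F_k]\le C\ell^{-3}\Lambda_\tau^\ell\le C\ell^{-2}$. Lemma \ref{l1} bounds the probability of the first alternative by $C\ell^{-2}$.

For the second, put $\nu=1/(2s^2(1+\delta))$ and $b=\nu^{-1}\log(1+\delta)$. For $y\le b$ we have $\mathrm e^{\nu y}\le1+\nu y+(1+\delta)\nu^2y^2/2$. By (\ref{moms}), the process
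\[
\exp\Big(\nu\sum_{k<t}\big(\min\{\xi_k,b\}-E_k\big)\Big)
\]
is a supermartingale. For $k<\tau$, (\ref{jumps}) gives $\xi_k^2\le C\ell^{-2}$, so the truncation has no effect when $\ell$ is large. Ville's inequality bounds the probability of the second alternative by $\ell^{-1-\delta}$. Both bounds are summable in $\ell$.
\end{IEEEproof}

To prove the theorem, choose $0<\alpha'<\alpha(p-1)/p$. By Markov's inequality and (\ref{growth}),
\begin{align*}
&\mathbb P\big(\|X_k\|^2\|W_{k+1}\|^2>r_{k+1}^{1-\alpha'}\,\big|\,\F_k\big)\\
&\qquad=O\big(\|X_k\|^2\,r_{k+1}^{-1-\alpha(p-1)+p\alpha'}\big).
\end{align*}
This is summable, since $\|X_k\|^2\le r_{k+1}-r_k$. Hence
\begin{equation}\label{Z}
\max_{k<t}\|X_k\|^2(1+\|W_{k+1}\|^2)=O(r_t^{1-\alpha'})\quad\text{a.s.}
\end{equation}
On paths where $r_t$ is bounded, Theorem \ref{t1} suffices. So let $r_t\to\infty$, and fix $1/p<\gamma'<\gamma<1$. At times when $\Gamma(H)>(\log r_t)^\gamma$, the claim follows from Theorem \ref{t1} with $g(z)=(1+z)^{\gamma'}$.

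Consider the remaining times. By (\ref{Z}), $r_{t-D}\sim r_t$. Thus (\ref{sand}) and $\lmin(H)\ge\|H\|\mathrm e^{-\Gamma(H)}$ give $\lmin(H)=r_t^{1+o(1)}$. The index in Lemma \ref{l4} therefore satisfies $\ell\sim\log_2r_t$ and $\mu_\ell=r_t^{1+o(1)}$. By (\ref{Z}), the maximum in Lemma \ref{l4} tends to zero. Together with $\Lambda_{t-d}^\ell\le(\log r_t)^\gamma+C$, (\ref{Z}) also shows that (\ref{small}) holds at $\tau=t-d$ for large $t$. Lemma \ref{l5} now gives
\[
V_{t-d}^\ell\le s^2\Gamma(H)+2s^2(1+\delta)^2\log\log r_t+O(1).
\]
Substitute this into Lemma \ref{l4} and take $\delta$ small.

\subsection{Proof of Theorem \ref{t3}}

We first reduce to one sensor. Take a single-sensor model $(\varphi_k,w_{k+1})$, with initial values $G_0,S_0$, in which each variable takes finitely many values. Give its $k$th observation to sensor 1 at a deterministic time $T_k$, and set all other regressors and noises to zero. By (\ref{rep}) and Lemma \ref{l3}, we can choose $T_{k+1}-T_k$ so large that, at $t=T_{k+1}$ and on every path,
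\[
\|H_{t,i}-G_t\|+\|\err_{t,i}-z_t\|_{G_t}\le1/(k+1).
\]
It thus suffices to establish the lower bounds and equivalences for $\mathcal E_k=\lmin(G_k)\|z_k\|^2$ and $\Gamma(G_k)$, where $k$ now counts observations. In parts 1) and 2), boundedness of $\Gamma(H_{t,i})$ at all times follows from (\ref{sand}).

\emph{Part 1).} Let $\varphi_k=2^kx_k$, where $x_k$ cycles through the standard basis of $\mathbb R^m$. All eigenvalues of $G_k$ are of order $4^k$. Hence $\mathcal E_k$ is of the same order as $4^{-k}\|S_k\|^2$, and $\log r_{k+1}\le C_1(k+1)$ for a constant $C_1$.

Put $g_k=1+g(C_1(k+1))$. Since $\sum_kg_k^{-p}=\infty$, there are numbers $1\le K_k\to\infty$ with $\sum_k(K_kg_k)^{-p}=\infty$. Take independent noises, with $w_{k+1}$ equal to each of $\pm(K_kg_k)^{1/2}$ with probability $(K_kg_k)^{-p}/2$, and zero otherwise. Then $\E|w_{k+1}|^\beta=1$, and almost surely $w_{k+1}^2=K_kg_k$ infinitely often. The claim follows from
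\[
w_{k+1}^2=4^{-k}\|S_{k+1}-S_k\|^2\le C(\mathcal E_k+\mathcal E_{k+1}).
\]

\emph{Part 2).} Let $\varphi_k=x_k$, and let the noises be independent random signs. Then $G_k=(k/m)I+O(1)$ and $\mathcal E_k=(1+o(1))(m/k)\|S_k\|^2$. The classical law of the iterated logarithm, applied to the first coordinate of $S_k$, gives the lower bound. Theorem \ref{t2} gives the upper bound.

\emph{Part 3).} We use a staged, multidimensional version of the feedback in \cite[Example 1]{LaiWei}. The noises are independent random signs, and $x_k$ now cycles through the standard basis of $\mathbb R^{m-1}$. Write
\begin{gather*}
G_k=\begin{pmatrix}F_k&F_k\gamma_k\\ \gamma_k^\top F_k&c_k+\gamma_k^\top F_k\gamma_k\end{pmatrix},\\
S_k=\begin{pmatrix}U_k\\N_k+\gamma_k^\top U_k\end{pmatrix},\qquad
\varphi_k=\begin{pmatrix}x_k\\ \gamma_k^\top x_k+v_k\end{pmatrix},
\end{gather*}
where the scalar $v_k$ is still to be chosen. The matrix $F_k=kI/(m-1)+O(1)$ and the vector $U_k=U_0+\sum_{l<k}x_lw_{l+1}$ do not depend on that choice. With $b_k=(1+x_k^\top F_k^{-1}x_k)^{-1}$ and $e_k=x_k^\top F_k^{-1}U_k$, block multiplication gives
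\begin{gather*}
\gamma_{k+1}=\gamma_k+F_{k+1}^{-1}x_kv_k,\qquad c_{k+1}=c_k+b_kv_k^2,\\
N_{k+1}=N_k+b_kv_k(w_{k+1}-e_k).
\end{gather*}

For integers $0=k_0'<k_1'<\cdots$ and $j\ge1$, put
\[
f_j=f(\log k_j'),\qquad k_j=\lfloor k_j'\mathrm e^{-f_j/(m-1)}\rfloor .
\]
Set $v_k=-\sqrt{k_j}\,e_k$ for $k_j\le k<k_j'$, and $v_k=0$ outside these stages. Since $k_j\ge\lfloor(k_j')^{1/2}\rfloor$ for large $k_j'$, we can choose $k_j'$ inductively so that $k_j>k_{j-1}'$, $f_j\ge j^4$, and $c_k+|N_k|\le\sqrt{k_j}$ on every path at $k=k_{j-1}'$.

Almost surely $\|U_k\|^2=O(k\log k)$. Thus $v_k^2=O(\log k)$, and both $\|\gamma_k\|^2$ and $\|\varphi_k\|^2$ are $O(\log^3k)$. As $r_k\ge k$, condition (\ref{growth}) holds and $\log r_k\sim\log k$.

With sums taken over stage $j$, put $Y_j=\sum b_ke_k^2$ and $Z_j=\sum b_ke_kw_{k+1}$. Applying (\ref{id1}) to $V_k=U_k^\top F_k^{-1}U_k$ gives
\[
Y_j=V_{k_j}-V_{k_j'}+2Z_j+\sum(1-b_k).
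\]
Here $\E V_k=O(1)$. Also $1-b_k=(m-1)/k+O(k^{-2})$, so the last sum is $f_j+O(1)$. Consequently $\E Z_j^2\le\E Y_j=f_j+O(1)$, and
\[
\E|Y_j-f_j|+\E|Z_j|=O(f_j^{1/2}).
\]
Since $\sum_jf_j^{-1/2}<\infty$, almost surely $Y_j\sim f_j$ and $Z_j=o(f_j)$. Stage $j$ adds $k_jY_j$ to $c_k$ and $\sqrt{k_j}(Y_j-Z_j)$ to $N_k$. At $k=k_j'$, therefore,
\[
c_k\sim k_jf_j,\qquad N_k^2/c_k\sim f_j .
\]

With $\psi_k=(-\gamma_k^\top,1)^\top$, we have
\[
G_k^{-1}=\begin{pmatrix}F_k^{-1}&0\\0&0\end{pmatrix}+\frac{\psi_k\psi_k^\top}{c_k},\quad
z_k=\begin{pmatrix}F_k^{-1}U_k\\0\end{pmatrix}+\frac{N_k}{c_k}\psi_k .
\]
At $k=k_j'$, both $c_k\|F_k^{-1}\|$ and $c_k\|F_k^{-1}U_k\|^2$ are $O(f_j\mathrm e^{-f_j/(m-1)}\log k)$. This tends to zero, because $f_j/\log\log k_j'\to\infty$. As $\|\psi_k\|\ge1$, it follows that $\lmin(G_k)\sim c_k/\|\psi_k\|^2$ and $\mathcal E_k\sim N_k^2/c_k\sim f_j$. Since $|G_k|=|F_k|c_k$,
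\begin{align*}
\Gamma(G_k)&=(m-1)\log(k/c_k)+m\log\|\psi_k\|^2+O(1)\\
&=f_j+O(\log\log k)\sim f_j .
\end{align*}
Finally, $f$ is nondecreasing and $f(z)/z$ is nonincreasing. Hence $\log r_k\sim\log k$ implies $f(\log r_k)\sim f_j$.

\subsection{Proof of Theorem \ref{t4}}

Put $\mu_\ell=2^\ell\min_j\lmin(P_{0,j}^{-1})$, $Q_{k,i}=P_{k,i}^{-1}+\mu_\ell I$ and $S_{k,i}=P_{k,i}^{-1}\err_{k,i}$. Since the rows of $\A_k$ sum to one, (\ref{info}) expresses $(Q_{k+1,i},S_{k+1,i})$ as a convex combination of the pairs
\[
(Q_{k,j}+\varphi_{k,j}\varphi_{k,j}^\top,\ S_{k,j}+\varphi_{k,j}w_{k+1,j}).
\]
The function $S^\top Q^{-1}S=\sup_x(2x^\top S-x^\top Qx)$ is jointly convex, and $\log|Q|$ is concave. The columns also sum to one. Hence, as in \cite{XZG}, combining cannot increase the sum of the first function over the sensors, or decrease the sum of the second.

Apply (\ref{id1})--(\ref{id3}) at each sensor. They show that $V_k^\ell=\sum_iS_{k,i}^\top Q_{k,i}^{-1}S_{k,i}$ is an LS sequence, where $L_k^\ell$ is diagonal with entries $\varphi_{k,i}^\top(Q_{k,i}+\varphi_{k,i}\varphi_{k,i}^\top)^{-1}\varphi_{k,i}$. Since $P_{t,i}^{-1}\le G_t$, they also give
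\[
\Lambda_t^\ell\le\sum_i\log\frac{|Q_{t,i}|}{|Q_{0,i}|}\le mn\log(1+r_t/\mu_\ell).
\]
Thus Lemma \ref{l2} applies with $h_k=\|L_k^0\|$. Take the largest $\ell$ with $\mu_\ell\le\lmin(P_{t,i}^{-1})$. Then $0\le\ell\le C\log r_t$ and $\err_{t,i}^\top P_{t,i}^{-1}\err_{t,i}\le2V_t^\ell$, so (\ref{family}) proves the claim.

\subsection{Proof of Theorem \ref{t5}}

We use the following consequence of Chow's theorem \cite[Theorems 2.17 and 2.18]{HH}. If $1<q'\le2$ and $v_t$ is the sum of the first $t$ conditional absolute $q'$th moments of a martingale difference sequence, then its partial sums are $o(v_t)+O(1)$ a.s.

Consider $V_k=S_k^\top G_k^{-1}S_k$, for which $e_k=X_k^\top z_k$ and $\|L_k\|\le\chi_k\to0$. By (\ref{id3}), $\Lambda_t\sim\log|G_t|$, which is of order $\log r_t$. Sum the identity (\ref{id1}). By (\ref{moms}), the sums of $\xi_k$ and $\zeta_k$ are $o(\sum_{k<t}E_k)+O(1)$ and $o(\log r_t)$, respectively. Hence $\sum_{k<t}\|e_k\|^2=O(\log r_t)$, and
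\begin{equation}\label{central}
V_t+\sum_{k<t}\|e_k\|^2=\sum_{k<t}\Tr(L_k\Sigma_k)+o(\log r_t).
\end{equation}
This is the classical argument of \cite{Wei87,Guo95}. It remains to compare $\mathcal R_t$ with $\sum_{k<t}\|e_k\|^2$.

Put $\pi_k=\|e_k\|+\|L_k\|^{1/2}\|W_{k+1}\|$. The same strong law, applied to the centered variables $\|L_k\|\|W_{k+1}\|^2$, gives $\sum_{k<t}\pi_k^2=O(\log r_t)$. From
\[
z_{l+1}-z_l=G_{l+1}^{-1}X_l(W_{l+1}-e_l)
\]
we get $\|z_{l+1}-z_l\|_{G_{l+1}}\le\pi_l$. Since $X_kX_k^\top\le G_{l+1}$ for $k\le l$, it follows for $k<t$ that
\[
\|X_k^\top z_t\|\le2\sum_{l=k}^{t-1}\pi_l,\qquad\|z_t\|\le C+C\sum_{l<t}\pi_l .
\]

Let $\Delta_{t,i}=\err_{t,i}-z_t$. By (\ref{rep}) and $S_t-G_tz_t=0$,
\begin{align*}
H\Delta_{t,i}={}&\sum_j(\omega_{0,j}-1)P_{0,j}^{-1}(\err_{0,j}-z_t)\\
&+\sum_{k<t,\,j}(\omega_{k,j}-1)\varphi_{k,j}(w_{k+1,j}-\varphi_{k,j}^\top z_t).
\end{align*}
Using Lemma \ref{l3} and $\|\varphi_{k,j}\|_{G_t^{-1}}^2\le\|L_k\|\le1$, we obtain
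\[
\|H\Delta_{t,i}\|_{G_t^{-1}}\le C\rho^t+C\sum_{l<t}\rho^{t-l}\pi_l .
\]
Since $G_{k+1}\le(1+\chi_k)G_k$, (\ref{sand}) gives $G_t\le(2/a)H$ for large $t$. Then $\|\Delta_{t,i}\|_{G_t}\le(2/a)\|H\Delta_{t,i}\|_{G_t^{-1}}$, and Young's convolution inequality yields
\[
\sum_{k<t}\|\Delta_{k,i}\|_{G_k}^2=O(\log r_t).
\]
Now $(\varphi_{k,i}^\top\Delta_{k,i})^2\le\chi_k\|\Delta_{k,i}\|_{G_k}^2$ and $\chi_k\to0$, so these terms sum to $o(\log r_t)$. By the Cauchy--Schwarz inequality,
\[
\mathcal R_t=\sum_{k<t}\|e_k\|^2+o(\log r_t).
\]
The upper bound follows from (\ref{central}) and $V_t\ge0$.

For the lower bound, apply Theorem \ref{t1} to the same regressors and noises, with all network weights equal to $1/n$. For this network $H_{t,i}=G_t$ and $\err_{t,i}=z_t$ when $t\ge1$. Hence $V_t\le\sigma^2\Gamma(G_t)+o(\log r_t)$. If $\Sigma_k=\sigma^2I_n$, (\ref{central}) therefore gives
\[
\mathcal R_t\ge\sigma^2\big(\log|G_t|-\Gamma(G_t)\big)-o(\log r_t),
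\]
which is the claimed bound.

\section{Concluding remarks}

The factor $\log r_t$ in the known rate of the distributed LS can be replaced by two terms. One measures the conditioning of the information matrix and has the optimal coefficient $\sigma^2$. The other is determined by the integral test (\ref{test}), and reduces to $2\sigma^2\log\log r_t$ under (\ref{growth}). Under Assumption \ref{a3}, the network changes neither constant. These results concern rates: the sufficient condition for consistency remains $\log r_t=o(\lambda_t)$, in agreement with the counterexample of \cite{LaiWei}. We have not determined the best constants in Theorem \ref{t4}, where no connectivity is assumed.

\end{document}
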